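# Sharp Minimax Tests of Parallelism and Other Composite Hypotheses for Arbitrary Designs and Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing whether two curves are parallel, or whether a component of a smoothing spline ANOVA model vanishes, means testing a linear hypothesis in the presence of an infinite-dimensional nuisance function. Exact minimax constants for such hypotheses have required the design, the smoothness class and the hypothesis to be diagonal in a common basis. We remove this requirement under Gaussian noise. As either error probability tends to zero, we determine the minimax distinguishable radius up to a factor $1+o(1)$, uniformly over all sample sizes, designs, kernels and linear hypotheses. It is the value of a Gaussian variational problem. It is attained within a factor $1+\epsilon$ by combining quadratic tests whose number depends only on $\epsilon$. At fixed error probabilities, the radius is asymptotically the value of a semidefinite program, provided only that it is of larger order than the two-point lower bound. This extends Ermakov's theorem to noncommuting operators and composite nulls. As an application, we obtain the exact constant of the parallelism test when the two groups have different designs.

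**Keywords:** composite null hypothesis, exact separation constant, minimax optimality, parallelism test, semidefinite programming, smoothing spline ANOVA

## 1. Introduction

Many scientific comparisons concern one component of a regression function and leave the others unspecified. A basic case is the question whether a treatment curve and a control curve differ by a constant (Munk and Dette, 1998; Degras et al., 2012). Xing et al. (2020) formulated it as a test for an interaction in a smoothing spline ANOVA (SSANOVA) model. They identified the infinite-dimensional null hypothesis as the main obstacle, and showed that a Wald type test attains the minimax rate $n^{-2m/(4m+1)}$ over Sobolev balls of order $m$. Their two groups share the same design points, so the nuisance function cancels. Cho and Liu (2026) treated general SSANOVA components up to logarithmic factors, for independent uniform covariates.

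Rates alone do not say which test is best, or how large a departure can be detected. The exact theory began with Ermakov (1990), who found the separation constant for detecting a signal in an ellipsoid; see Ingster and Suslina (2003). It was extended to heteroscedastic noise and to small error probabilities (Ermakov, 2004, 2008), and to multivariate regression (Ingster and Sapatinas, 2009).

The closest work on composite nulls is Comminges and Dalalyan (2013). They assume a uniform design, an ellipsoid and a hypothesis that are diagonal in one basis, and regularity conditions on the coefficients. Their lower bound sets the nuisance function to zero. Geometric and nonasymptotic approaches (Baraud, 2002; Wei and Wainwright, 2020; Li and Neykov, 2026) concern simple nulls and lose constant or logarithmic factors.

In a general design the nuisance function can hide a signal under the alternative and imitate one under the null. There is then no common basis in which to calculate. We study this situation in the model

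$$y=Af+\xi,\qquad \xi\sim N(0,I_n),\qquad \|f\|\le1, \tag{1}$$

where $f$ lies in a Hilbert space, with the hypotheses

$$H_0:Tf=0\qquad\text{versus}\qquad H_1:\|Tf\|\ge\rho. \tag{2}$$

The bounded linear operators $A$ and $T$ are arbitrary.

**Example 1.** *Parallelism with unpaired designs.* Here $f=(f^{(0)},f^{(1)})$ is a pair of curves, $A$ evaluates each curve at its own design points, and $Tf$ is the centered difference of the curves. The designs need not overlap.

**Example 2.** *SSANOVA with dependent covariates.* Here $f$ lies in a tensor product reproducing kernel Hilbert space (RKHS), $A$ evaluates it at arbitrary points, and $T$ extracts any collection of main effects and interactions.

Let $\rho^*$ be the smallest separation at which error probabilities $\alpha$ and $\beta$ can be guaranteed, and put $\ell=\log\{1/(\alpha\beta)\}$. Our first result (Theorems 4 and 8) is that, once $\ell$ exceeds an absolute constant,

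$$(1-40\,\ell^{-1/15})\,\rho_{\rm KL}\le\rho^*\le\rho_{\rm KL}. \tag{3}$$

Here $\rho_{\rm KL}$ is the value of an optimization problem over Gaussian means and covariances. No assumption is made on $n$, $A$ or $T$. The result includes the multiple testing regime, where $\alpha\to0$ and the power is fixed.

Our second result (Theorems 6 and 9) concerns fixed $\alpha$ and $\beta$. For every $\epsilon>0$,

$$|\rho^*-\rho_{\rm SDP}|\le\epsilon\,\rho_{\rm SDP}+C(\alpha,\beta,\epsilon)\,\omega. \tag{4}$$

Here $\rho_{\rm SDP}^2$ is the value of a semidefinite program with one covariance operator for each hypothesis, and $\omega$ is the two-point modulus of continuity. The constant does not depend on the model.

Several ingredients have earlier sources.

- Constructing tests by convex optimization over second moments, and combining pairwise tests, follow Juditsky and Nemirovski (2016) and Goldenshluger et al. (2015).
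- Our relative entropy arguments descend from Hoeffding (1965) and Csiszár (1984). The use of reverse hypercontractivity follows Liu et al. (2020).
- The subdivision in Theorem 8 is an energy increment argument in the spirit of Frieze and Kannan (1999) and of conditioning in semidefinite hierarchies (Barak et al., 2011).

To our knowledge, (3), (4) and the covariance reduction in Lemma 5 are new.

Section 2 gives the background and a preliminary bound. Section 3 states the lower bounds and Section 4 the matching tests. Section 5 evaluates the constant for the parallelism test, and Section 6 discusses limitations. Proofs are collected in the Appendix.

## 2. Background

### 2.1. The Model

Let $\mathcal H$ and $\mathcal G$ be real Hilbert spaces, and let $A:\mathcal H\to\mathbb R^n$ and $T:\mathcal H\to\mathcal G$ be bounded, with $T\ne0$. Regression in an RKHS with known noise variance $\sigma^2$ corresponds to $Af=(f(x_i)/\sigma)_{i\le n}$. The radius of the smoothness ball is absorbed into the norm of $\mathcal H$. Random designs are treated conditionally. Define

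$$\Theta_0=\{f:\|f\|\le1,\ Tf=0\},\qquad \Theta_1(\rho)=\{f:\|f\|\le1,\ \|Tf\|\ge\rho\}.$$

A test $\phi:\mathbb R^n\to[0,1]$ *has errors $(\alpha,\beta)$ at $\rho$* if $\mathbb E_f\phi\le\alpha$ on $\Theta_0$ and $\mathbb E_f(1-\phi)\le\beta$ on $\Theta_1(\rho)$. The *minimax distinguishable radius* $\rho^*=\rho^*(\alpha,\beta)$ is the infimum of the $\rho$ for which such a test exists.

We take $\alpha,\beta\in(0,1/4]$, so that $0<\rho^*\le\|T\|$, and write

$$\ell=\log\frac1{\alpha\beta},\qquad u=z_\alpha+z_\beta,\qquad z_\alpha=\Phi^{-1}(1-\alpha).$$

For operators, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$ denote the operator, Frobenius and Schatten norms.

### 2.2. Weighted Penalized Least Squares

For a linear estimator $Hy$ of $Tf$, put

$$w(H)=\|T-HA\|+\ell^{1/4}\|H\|_{S_4}+\ell^{1/2}\|H\|.$$

**Lemma 1** *(a) The Wald type test that rejects when $\|Hy\|^2-\|H\|_F^2>2w(H)^2$ has errors $(\alpha/2,\beta/2)$ at $5w(H)$.*

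*(b) For every $\rho>\rho^*$ there is a matrix $K\succeq0$ such that the estimator*

$$Hy=T\hat f,\qquad \hat f=\arg\min_f\big\{(y-Af)^\top K(y-Af)+\|f\|^2\big\},$$

*satisfies $w(H)\le4\rho$.*

Thus a suitably weighted version of the test of Xing et al. (2020) always has errors $(\alpha/2,\beta/2)$ at $21\rho^*$. This is a testing analogue of the near-optimality of linear estimators (Donoho, 1994; Juditsky and Nemirovski, 2018). We use it only to dispose of distant alternatives.

## 3. Minimax Principle for a Composite Null Hypothesis

### 3.1. Small Error Probabilities

A test must err if both hypotheses can produce the same data through distortions of the noise that are not too unlikely. We formalize this as follows.

A *pair* is a square integrable random element $(f,z)$, with $f$ in a finite-dimensional subspace of $\mathcal H$ and $z\in\mathbb R^n$. Its *cost* is

$$I(f,z)=\mathbb E\,\mathrm{KL}\big(\mathcal L(z\mid f)\,\big\|\,N(Af,I_n)\big).$$

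A Gaussian pair can be written as $f\sim N(m,\Sigma)$ and $z\mid f\sim N(Af+d+C(f-m),V)$. Its cost is

$$\tfrac12\big\{\|d\|^2+\operatorname{tr}(C\Sigma C^*)+\operatorname{tr}V-n-\log\det V\big\}. \tag{5}$$

Let $\rho_{\rm KL}(a_0,a_1;\delta)$ be the supremum of the $\rho$ for which there are Gaussian pairs $(f_0,z_0)$ and $(f_1,z_1)$ such that, for $j=0,1$,

$$\begin{gathered}z_0\overset d=z_1,\qquad I(f_j,z_j)\le a_j,\\ \mathbb E\|f_j\|^2\le1,\qquad Tf_0=0,\qquad \mathbb E\|Tf_1\|^2\ge\rho^2,\\ \|\operatorname{Cov}f_j\|\le\delta,\qquad \|\operatorname{Cov}Tf_1\|\le\delta\rho^2.\end{gathered} \tag{6}$$

The last line requires the random part of each prior to be spread over many directions. Any concentrated part must be carried by the mean.

**Lemma 2** *If $\eta>0$ is below an absolute constant and $a_0,a_1\ge\eta^{-4}$, then*

$$\rho^*(e^{-a_0},e^{-a_1})\ge(1-30\eta)\,\rho_{\rm KL}(a_0,a_1;\eta^3).$$

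The next lemma handles the case where only one error probability is small.

**Lemma 3** *Let $\eta\in(0,1)$ and $b>0$. If some test has errors $(\alpha,\beta)$ at $\rho$, then some test has errors $(\alpha e^{(b+1)/\eta},e^{-b})$ at $\rho/(1-\eta)$. The same holds with the two types of error interchanged.*

For a small absolute constant $\delta_0$, we choose the parameters

$$\ell^{-1/5}\le\delta\le\delta_0,\qquad a_0=\log(1/\alpha)+\delta\ell,\qquad a_1=\log(1/\beta)+\delta\ell. \tag{7}$$

**Theorem 4 (Lower bound at small error probabilities)** *Under (7), for every $A$ and $T$,*

$$\rho^*\ge(1-40\delta^{1/3})\,\rho_{\rm KL}(a_0,a_1;\delta).$$

### 3.2. Fixed Error Probabilities

Call two finite-rank operators $\Sigma_0,\Sigma_1\succeq0$ on $\mathcal H$ *admissible* if $\operatorname{tr}\Sigma_j\le1$ and $T\Sigma_0T^*=0$. Define

$$\rho_{\rm SDP}^2(u)=\sup\Big\{\operatorname{tr}(T\Sigma_1T^*):\ \Sigma_0,\Sigma_1\text{ admissible},\ \|A(\Sigma_1-\Sigma_0)A^*\|_F\le\sqrt2\,u\Big\}, \tag{8}$$

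$$\omega=\sup\{\|Tf\|:\|f\|^2+\|Af\|^2\le1\}. \tag{9}$$

If $A^*A$ and $T^*T$ are diagonal in one basis, then (8) reduces to Ermakov's extremal problem, with $\Sigma_0=0$. Up to constants, $\omega$ is the lower bound obtained from two-point subproblems.

Gaussian priors with the covariances in (8) need not concentrate on the hypotheses. Moreover, (8) ignores the effect of a large nuisance function on the variance of a quadratic statistic. The following lemma resolves both difficulties.

**Lemma 5 (Covariance reduction)** *For all $u,\eta>0$ and $M\ge0$ there is a constant $C=C(u,\eta,M)$ with the following property. Let $\Sigma_0,\Sigma_1$ be admissible, put $B_j=(A\Sigma_jA^*)^{1/2}$, and suppose that*

$$B_1^2-B_0^2=\Delta+E+\sum_{j=0}^1(Z_jB_j+B_jZ_j^\top), \tag{10}$$

*where $\Delta,E$ are symmetric, $\|\Delta\|_F\le\sqrt2u$, $\|E\|_{S_1}\le M$ and $\|Z_j\|_F\le M$. Then there are admissible $\Sigma_0',\Sigma_1'$ with*

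$$\|\Sigma_j'\|\le\eta,\qquad \|A\Sigma_j'A^*\|\le\eta,\qquad \|A(\Sigma_1'-\Sigma_0')A^*\|_F\le\sqrt2u+\eta,$$

$$\operatorname{tr}(T\Sigma_1'T^*)\ge\operatorname{tr}(T\Sigma_1T^*)-C\omega^2.$$

**Theorem 6 (Lower bound at fixed error probabilities)** *For every $\epsilon>0$ there is $C=C(\alpha,\beta,\epsilon)$ such that, for every $A$ and $T$,*

$$\rho^*\ge(1-\epsilon)\rho_{\rm SDP}(u)-C\omega.$$

## 4. Quadratic Tests

### 4.1. Upper Bound at Small Error Probabilities

A *cell* consists of two finite lists of quadratic inequalities on $\mathcal H$, one for each hypothesis. Its *sides* $\mathcal C_0,\mathcal C_1$ are the sets of points satisfying the two lists.

A *solution* of the cell consists of two pairs $(f_0,z_0)$ and $(f_1,z_1)$ such that:

- the cost of $(f_j,z_j)$ is at most $a_j$;
- $f_j$ satisfies each inequality of list $j$ in expectation;
- $z_0$ and $z_1$ have the same first and second moments.

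**Lemma 7** *If a cell has nonempty sides and no solution, then there is a polynomial $q$ of degree at most two such that*

$$\mathbb P_f\{q(y)>0\}\le e^{-a_0}\ \text{ on }\mathcal C_0,\qquad \mathbb P_f\{q(y)\le0\}\le e^{-a_1}\ \text{ on }\mathcal C_1.$$

When $\rho>\rho_{\rm KL}$, the cell describing (2) may still have solutions, but none satisfies the last line of (6). We subdivide the cell along the directions responsible for this until no solutions remain. The number of subdivisions turns out to be bounded independently of the model.

**Theorem 8 (Upper bound at small error probabilities)** *Under (7), for every $A$, $T$ and $\rho>\rho_{\rm KL}(a_0,a_1;\delta)$, some test has errors $(\alpha,\beta)$ at $\rho$. It depends on $y$ only through the signs of at most $\exp(\delta^{-4})$ polynomials of degree at most two.*

Taking $\delta=\ell^{-1/5}$ in Theorems 4 and 8 gives (3). Keeping $\delta$ fixed shows that a number of quadratic tests depending only on $\epsilon$ attains $(1+\epsilon)\rho^*$ in every model, once $\ell\ge\ell_0(\epsilon)$.

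### 4.2. Upper Bound at Fixed Error Probabilities

**Theorem 9 (Upper bound at fixed error probabilities)** *For every $\epsilon>0$ there is $C=C(\alpha,\beta,\epsilon)$ such that, for every $A$ and $T$, a test of the form $\mathbf 1\{y^\top Qy>c\}$ has errors $(\alpha,\beta)$ at*

$$(1+\epsilon)\rho_{\rm SDP}(u)+C\omega.$$

Unlike the matrix of a Wald statistic, $Q$ may be indefinite. Theorems 6 and 9 give (4), and hence the following consequence.

**Corollary 10** *Fix $\alpha$ and $\beta$. Along any sequence of models with $\omega/\rho^*\to0$, or equivalently $\omega/\rho_{\rm SDP}(u)\to0$, we have $\rho^*/\rho_{\rm SDP}(u)\to1$.*

The condition cannot be omitted. If $\mathcal H=\mathbb R$ and $A=T$ is large, then $\rho_{\rm SDP}^2(u)=\sqrt2u$, whereas $\rho^*\ge u$.

## 5. The Exact Constant of the Parallelism Test

In Example 1, suppose that group $g\in\{0,1\}$ gives observations $f^{(g)}(x_{gi})+\sigma\xi_{gi}$ with $x_{gi}\in[0,1]$. Repeated design points are allowed, and $n$ is the total number of observations. For an integer $m\ge1$, let $\|h\|_m^2=\int h^2+\int(h^{(m)})^2$. The smoothness class and the tested component are

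$$\tfrac12\big(\|f^{(0)}\|_m^2+\|f^{(1)}\|_m^2\big)\le R^2,\qquad Tf=d-\int_0^1d\ \in L_2[0,1],\qquad d=f^{(1)}-f^{(0)}.$$

Periodic boundary conditions may be imposed or not. Assume that, for some positive continuous functions $p_0,p_1$,

$$\sup_x\Big|\frac1n\#\{i:x_{gi}\le x\}-\int_0^xp_g\Big|=o(n^{-1/(2m)}),\qquad g=0,1. \tag{11}$$

With fixed group proportions, this holds for equispaced designs. If $m\ge2$, it also holds almost surely for independent samples from positive continuous densities.

Put $v=1/p_0+1/p_1$ and $\gamma=(p_0-p_1)/(p_0+p_1)$, and define

$$J_\gamma(\tau)=1+\big(\gamma-\tau\sqrt{1-\gamma^2}\big)^2,\qquad \psi_\gamma(t)=\max_{\tau\in\mathbb R}\frac{\{1-tJ_\gamma(\tau)\}_+}{\sqrt{1+2\tau^2}},$$

$$\mathcal I=\int_0^1\!\!\int_0^1v(x)^2\,\psi_{\gamma(x)}(t^{2m})^2\,dt\,dx.$$

**Corollary 11** *Under (11), for fixed $\alpha,\beta,\sigma,R$ and $n\to\infty$,*

$$(\rho^*)^2\sim(4m+1)\,(4R^2)^{\frac1{4m+1}}\left(\frac{u\sigma^2}{4mn}\sqrt{\frac{2\mathcal I}\pi}\right)^{\frac{4m}{4m+1}}.$$

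For balanced uniform designs, $\psi_0(t)=(1-t)_+$ and we recover Ermakov's constant. If $\gamma\ne0$, then $\psi_\gamma<\psi_0$ on $(0,1)$, and the least favorable null prior in the proof has a nonzero random nuisance function.

This matters even in the common design of Xing et al. (2020) when the groups have different sizes. The difference of the two mean curves has the same law as in a balanced design with suitably adjusted noise variance. A test based on that difference therefore cannot improve on the constant given by $\psi_0$. Hence every such test is strictly suboptimal: cancelling the nuisance function loses information.

## 6. Discussion

We have determined the sharp minimax radius for linear hypotheses over Hilbert balls in two regimes: when an error probability is small, and when the radius dominates the two-point bound. Neither result needs diagonal structure or assumptions on eigenvalue decay. The remaining regime has fixed error probabilities and $\omega\asymp\rho^*$. There Lemma 1 gives the radius up to an absolute factor, and we do not obtain the exact constant.

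The results assume Gaussian noise of known variance and a known smoothness ball. The numerical constants in Theorems 4 and 8 are not optimized, and $\delta_0$ is very small. Those theorems identify the limit and the form of the tests attaining it, but they do not supply a practical procedure.

## Appendix A. Proof of Main Results

### A.1. Preliminaries

We use five published results. Throughout, $\xi$ is a standard Gaussian vector.

**(T1)** (Laurent and Massart, 2000.) Let $Q\succeq0$ and $X=\xi^\top Q\xi-\operatorname{tr}Q$. Each of the events $X>2\|Q\|_F\sqrt x+2\|Q\|x$ and $X<-2\|Q\|_F\sqrt x$ has probability at most $e^{-x}$.

**(T2)** (Anderson, 1955.) For a symmetric convex set $C$, the probability $\mathbb P(s\mu+\xi\in C)$ is nonincreasing in $s\ge0$.

**(T3)** (Borell, 1982.) If $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $(1-\eta)I$, and $F,G\ge0$, then $\mathbb EF(\xi)G(\xi')\ge(\mathbb EF^\eta\,\mathbb EG^\eta)^{1/\eta}$.

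**(T4)** (Sion, 1958.) A continuous concave–convex function on a product of convex sets, the first of which is compact, satisfies $\max\inf=\inf\max$.

**(T5)** (Goldstein, 2010.) A sum $X=\sum X_i$ of independent centered variables with total variance $s^2$ can be coupled with $N\sim N(0,s^2)$ so that $\mathbb E|X-N|\le s^{-2}\sum\mathbb E|X_i|^3$.

We also use three properties of the cost.

*Mixing.* The cost is convex in the law of $(f,z)$, by joint convexity of relative entropy.

*Gaussian replacement.* The Gaussian pair with the same first two moments as $(f,z)$ has no larger cost. Indeed,

$$I(f,z)=\tfrac12\mathbb E\|z-Af\|^2+\tfrac n2\log2\pi-h(z\mid f).$$

The conditional entropy $h(z\mid f)$ is at most the entropy of the residual from the affine regression of $z$ on $f$. This is in turn at most its Gaussian value.

*Scaling.* Let $0<s\le1$ and let $\zeta$ be an independent standard Gaussian vector. Replacing a Gaussian pair by $(\sqrt sf,\sqrt sz+\sqrt{1-s}\,\zeta)$ multiplies its cost by at most $s$, by (5) and convexity in $V$. Hence

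$$\rho_{\rm KL}(sa_0,sa_1;\delta)\ge\sqrt s\,\rho_{\rm KL}(a_0,a_1;\delta). \tag{12}$$

Scaling the covariances in (8) similarly gives $\rho_{\rm SDP}^2(su)\ge s\rho_{\rm SDP}^2(u)$.

### A.2. Proof of Lemma 1

(a) Write $b,v,s$ for the three terms of $w=w(H)$, and put $x=\|HAf\|$. The statistic equals

$$x^2+2\langle HAf,H\xi\rangle+(\|H\xi\|^2-\|H\|_F^2).$$

By (T1) and the Gaussian tail bound, it is at most $x^2+2\sqrt2sx+2v^2+2s^2$ and at least $x^2-2\sqrt2sx-2v^2$. Each bound fails with probability at most $2e^{-\ell}\le\min(\alpha,\beta)/2$. On $\Theta_0$ we have $x\le b$, so the first bound is at most $2w^2$. On $\Theta_1(5w)$ we have $x\ge4w$, so the second is at least $(14-8\sqrt2)w^2>2w^2$.

(b) Elements of $\ker A$ cannot be distinguished from zero, so $\|Tf\|\le\rho^*\|f\|$ on $\ker A$. The form $\mathcal Q(f)=\|Tf\|^2/\rho^2-\|f\|^2$ is therefore uniformly negative definite there. For $\mu\in\operatorname{ran}A$ it has a unique maximizer $G\mu$ on $\{Af=\mu\}$, and $G$ is linear.

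Let $\kappa_i$ be the positive eigenvalues of the form $\mu\mapsto\mathcal Q(G\mu)$, with orthonormal eigenvectors $e_i$. Put $K=\sum\kappa_ie_ie_i^\top$. Then $T^*T\preceq\rho^2(I+A^*KA)$. Since $H=T(I+A^*KA)^{-1}A^*K$, it follows that

$$\|T-HA\|\le\rho,\qquad H^*H\preceq\rho^2K. \tag{13}$$

This finishes the proof if $K=0$. Otherwise, take $t_i$ with $\sum\kappa_it_i^2=1$, and let $\mu=\sum\pm t_ie_i$ with independent uniform signs. Then $\mathcal Q(G\mu)=1$, so

$$f=G\mu\big/\sqrt{1+\|G\mu\|^2}\in\Theta_1(\rho).$$

The level $\alpha$ Neyman–Pearson test of $f=0$ against this prior has type II error at most $\beta$. Its likelihood ratio is even and convex, so its acceptance region is symmetric and convex. By (T2), its type II error is also at most $\beta$ against the law of $\mu+\xi$.

Let $\mathcal J$ be the sum of the two relative entropies between the laws of $\xi$ and $\mu+\xi$. Data processing gives

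$$\mathcal J\ge(1-\alpha-\beta)\log\frac{(1-\alpha)(1-\beta)}{\alpha\beta}\ge\frac{3\ell}8.$$

In coordinate $i$, the two relative entropies are bounded by $\log\cosh t_i^2\le t_i^4/2$ and by $t_i^2/2-\mathbb E\log\cosh(t_i\xi_1)\le t_i^4/4$. By convexity, each is also at most $t_i^2/2$.

The choice $t_i^2=\kappa_i/\|K\|_F^2$ now gives $\ell\|K\|_F^2\le2$. Using only the top eigenvector gives $\ell\|K\|\le8/3$. By (13), $w(H)\le(1+2^{1/4}+\sqrt{8/3})\rho<4\rho$. ∎

### A.3. Proofs for Section 3

#### A.3.1. Proof of Lemma 2

Put $\delta=\eta^3$. Take pairs satisfying (6) at $\rho$ and scale them with $s=1-22\eta$. Couple them so that $z_0=z_1=z$ and $f_0,f_1$ are independent given $z$. Then $(f_0,f_1,z)$ is an affine function of a finite-dimensional standard Gaussian vector $g$.

Let $L_j$ be the log density ratio of $\mathcal L(z\mid f_j)$ to $N(Af_j,I)$, evaluated at $z$. Then $\mathbb EL_j\le sa_j$ and $\mathbb Ee^{-L_j}=1$.

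*Step 1: the spectrum of $L_j$.* Write

$$L_j=\mathbb EL_j+h^\top g+g^\top Qg-\operatorname{tr}Q.$$

Let $\lambda_i$ be the eigenvalues of $Q$ and $h_i$ the coordinates of $h$ in its eigenbasis. The identity $\mathbb Ee^{-L_j}=1$ forces $\lambda_i>-1/2$ and gives

$$a_j\ge\mathbb EL_j=\sum_i\Big\{\lambda_i-\tfrac12\log(1+2\lambda_i)+\frac{h_i^2}{2(1+2\lambda_i)}\Big\}\ge\sum_i\frac{\lambda_i^2+h_i^2/2}{1+2(\lambda_i)_+}.$$

Since $\eta^2a_j\ge1$, at most $3\eta^{-2}$ eigenvalues exceed $\eta^2a_j$. Moreover,

$$\max_i\lambda_i\le3a_j,\qquad \|h\|\le4a_j,\qquad \sum_{\lambda_i\le\eta^2a_j}(2\lambda_i^2+h_i^2)\le6\eta^2a_j^2.$$

Let $\Pi$ project onto the span of the eigenvectors with eigenvalues above $\eta^2a_j$, for both $j=0$ and $j=1$. Its rank is at most $6\eta^{-2}$. Put $P=I-\Pi$.

*Step 2: conditioning.* Condition on $\Pi g=w$, where $\|w\|\le\eta$. Since $Q\succeq-I/2$,

$$\mathbb E(L_j\mid w)=\mathbb EL_j+h^\top w+w^\top Qw-\operatorname{tr}(\Pi Q\Pi)\le(s+10\eta)a_j,$$

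$$\operatorname{Var}(L_j\mid w)=2\|PQP\|_F^2+\|P(h+2Qw)\|^2\le12\eta^2a_j^2.$$

By the last line of (6), $\|f_j\|$ and $\|Tf_1\|/\rho$ are $\sqrt\delta$-Lipschitz functions of $g$. The Gaussian Poincaré inequality bounds their conditional variances by $\delta$.

Setting $\Pi g=0$ does not increase $\mathbb E\|f_j\|^2$, and it lowers $\mathbb E\|Tf_1\|^2$ by at most $6\eta^{-2}\delta\rho^2=6\eta\rho^2$. Moving from $0$ to $w$ changes $\|f_j\|$ and $\|Tf_1\|/\rho$ by at most $\eta\sqrt\delta$.

Apply Chebyshev's inequality at $\sqrt{10}$ standard deviations to each of these five variables. For small $\eta$, the event

$$\mathcal A=\big\{f_0\in\Theta_0,\ \ f_1\in\Theta_1((1-30\eta)\rho),\ \ L_j\le(1-\eta)a_j\text{ for }j=0,1\big\}$$

has conditional probability at least $1/2$. Therefore, for an absolute constant $c>0$ and small $\eta$,

$$\mathbb P(\mathcal A)\ge\tfrac12(c\eta^2)^{6\eta^{-2}}>2e^{-\eta^{-3}}.$$

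*Step 3: change of measure.* Suppose that $\phi$ has errors $(e^{-a_0},e^{-a_1})$ at $(1-30\eta)\rho$. Then

$$\mathbb E\{\phi(z)\mathbf 1_{\mathcal A}\}\le e^{(1-\eta)a_0}\,\mathbb E\{e^{-L_0}\phi(z)\mathbf 1(f_0\in\Theta_0)\}\le e^{-\eta a_0}.$$

Likewise $\mathbb E\{(1-\phi(z))\mathbf 1_{\mathcal A}\}\le e^{-\eta a_1}$. Adding the two gives $\mathbb P(\mathcal A)\le2e^{-\eta^{-3}}$, a contradiction. ∎

#### A.3.2. Proof of Lemma 3

Let $\phi$ be the given test. Put $r=1-\eta$ and $\psi(y)=\mathbb E_\zeta\,\phi(ry+\sqrt{1-r^2}\,\zeta)$, with $\zeta$ standard Gaussian. Then $\mathbb E_f\psi=\mathbb E_{rf}\phi$.

Reject when $\psi>t$, where $t=e^{-(b+1)/\eta}$. Markov's inequality bounds the type I error by $\alpha/t$.

If $f\in\Theta_1(\rho/r)$, then $rf\in\Theta_1(\rho)$, so $\mathbb E_{rf}\phi^\eta\ge1/2$. With $p=\mathbb P_f(\psi\le t)$, (T3) gives

$$t\ge\mathbb E_f\{\psi\,\mathbf 1(\psi\le t)\}\ge(p/2)^{1/\eta}.$$

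Thus $p\le2t^\eta\le e^{-b}$. For the other statement, apply the same argument to $1-\phi$. ∎

#### A.3.3. Proof of Theorem 4

Put $\eta=\delta^{1/3}$, $t=1-7\eta$, $a=\log(1/\alpha)$ and $b=\log(1/\beta)$. Assume $a\ge b$, so that $a\ge\ell/2$. The other case is symmetric.

If $b\ge\eta^2\ell$, then $\delta\ell\le\eta b$, so $a\ge ta_0$ and $b\ge ta_1$.

If $b<\eta^2\ell$, then $(a_1+1)/\eta\le3\eta\ell\le6\eta a$. Lemma 3 converts errors $(\alpha,\beta)$ into errors $(e^{-(1-6\eta)a},e^{-a_1})$, and $(1-6\eta)a\ge ta_0$.

In both cases

$$\rho^*(\alpha,\beta)\ge(1-\eta)\,\rho^*(e^{-ta_0},e^{-ta_1}).$$

Since $ta_j\ge\delta\ell/2\ge\eta^{-4}$, Lemma 2 and (12) bound the right side below by

$$(1-\eta)(1-30\eta)\sqrt t\;\rho_{\rm KL}(a_0,a_1;\delta)\ge(1-40\eta)\,\rho_{\rm KL}(a_0,a_1;\delta).\qquad ∎$$

#### A.3.4. Proof of Lemma 5

*Step 1: a common parametrization.* By polar decomposition, choose orthogonal matrices $U_j$ such that $C_1=(B_1-Z_1)U_1$ and $C_0=(B_0+Z_0)U_0$ are positive semidefinite. By (10),

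$$\Gamma:=C_1^2-C_0^2=\Delta+E',\qquad E'=E+Z_1Z_1^\top-Z_0Z_0^\top.$$

Both $\|\Gamma\|_F$ and $\|E'\|_{S_1}$ are at most $c_0=\sqrt2u+M+2M^2$.

Let $F_j=\Sigma_jA^*B_j^+U_j$, where $B_j^+$ is the pseudoinverse. Then

$$F_jF_j^*\preceq\Sigma_j,\qquad A(\Sigma_j-F_jF_j^*)A^*=0,\qquad TF_0=0,\qquad AF_j=C_j+Y_j,$$

with $\|Y_j\|_F\le M$. By (9), $T^*T\preceq\omega^2(I+A^*A)$. Consequently

$$\|TF_1\|_F^2\ge\operatorname{tr}(T\Sigma_1T^*)-\omega^2. \tag{14}$$

*Step 2: removing directions of large variance.* Following Powers and Størmer (1970), put $B=C_0+C_1$ and $D=C_1-C_0$, so that $\Gamma=(BD+DB)/2$. In an eigenbasis of $B$ with eigenvalues $b_i$, this reads $\Gamma_{ik}=(b_i+b_k)D_{ik}/2$.

Let $P_t$ be the spectral projection of $B$ on $[0,t]$. Then

$$\|D(I-P_t)\|_F\le2c_0/t. \tag{15}$$

Since $-B\preceq D\preceq B$, we also have $\|P_sDP_t\|\le\sqrt{st}$. Take $t\le1$ and $s=t^{-1/3}$, and apply (15) at $s$. This gives

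$$\|DP_t\|\le\tau,\qquad \|C_jP_t\|\le\tau,\qquad\text{where }\tau=(1+2c_0)t^{1/3}.$$

The matrix

$$\Gamma_t=C_1P_tC_1-C_0P_tC_0=\tfrac12(BP_tD+DP_tB)$$

has entries $(b_i\mathbf 1_{b_i\le t}+b_k\mathbf 1_{b_k\le t})D_{ik}/2$. Each lies between $0$ and $\Gamma_{ik}$. Also $\|\Gamma_t\|\le\tau^2$. Hence

$$\|\Gamma_t\|_F^2\le\langle\Gamma_t,\Delta+E'\rangle\le\sqrt2u\|\Gamma_t\|_F+c_0\tau^2,$$

and so $\|\Gamma_t\|_F\le\sqrt2u+\sqrt{c_0}\,\tau$.

*Step 3: removing finitely many more directions.* Fix $\theta>0$. Together, $F_0,F_1,Y_0,Y_1$ have at most $k=(2+2M^2)/\theta^2$ singular values above $\theta$. Let $P$ project onto the part of $\operatorname{ran}P_t$ orthogonal to the corresponding right singular vectors. Then $\operatorname{rank}(P_t-P)\le k$.

The operators $\Sigma_j'=F_jPF_j^*$ are admissible, and

$$\|\Sigma_j'\|\le\theta^2,\qquad\|A\Sigma_j'A^*\|\le(\tau+\theta)^2,$$

$$\|A\Sigma_j'A^*-C_jP_tC_j\|_F\le\sqrt k\,\tau^2+2M\tau+M\theta.$$

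Choose first $\theta$ and then $t$ small, depending only on $u,\eta,M$. This gives the three norm bounds of the lemma.

Finally, $TF_0=0$, (9) and (15) give

$$\|TF_1(I-P)\|_F^2=\|T(F_1-F_0)(I-P)\|_F^2\le\omega^2\big\{4+(2c_0/t+\sqrt k\,\tau+2M)^2\big\}.$$

Together with (14), this proves the bound on the trace. ∎

#### A.3.5. Proof of Theorem 6

Let $\epsilon<1$ and $u'=(1-\epsilon)u$. Take feasible operators for $\rho_{\rm SDP}^2(u')$ that attain at least $1-\epsilon$ times the supremum. Apply Lemma 5 with $M=0$ and a small $\eta$, and multiply the result by $1-\epsilon$. Call the resulting operators $\Sigma_j$, and put $S_j=A\Sigma_jA^*$. Then

$$v:=\operatorname{tr}(T\Sigma_1T^*)\ge(1-\epsilon)^3\rho_{\rm SDP}^2(u)-C\omega^2.$$

By (9), we also have $\|T\Sigma_1T^*\|\le2\eta\omega^2$.

Let $f_j\sim N(0,\Sigma_j)$. Chebyshev's inequality gives

$$\mathbb P(\|f_j\|>1)\le\frac{2\eta}{\epsilon^2},\qquad \mathbb P\{\|Tf_1\|^2<(1-\epsilon)v-\omega^2\}\le\frac{4\eta v\omega^2}{(\epsilon v+\omega^2)^2}\le\frac\eta\epsilon.$$

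Suppose that a test has errors $(\alpha,\beta)$ at some $\rho$ with $\rho^2\le(1-\epsilon)v-\omega^2$. It then distinguishes $N(0,I+S_0)$ from $N(0,I+S_1)$ with errors at most $\alpha+3\eta/\epsilon^2$ and $\beta+3\eta/\epsilon^2$.

The eigenvalues $e_i$ of $(I+S_0)^{-1/2}(S_1-S_0)(I+S_0)^{-1/2}$ satisfy $|e_i|\le\eta$ and $\sum e_i^2\le(\sqrt2u'+\eta)^2$. Under the first law, as $\eta\to0$, the log likelihood ratio is

$$\frac12\sum_i\Big\{\frac{e_i\xi_i^2}{1+e_i}-\log(1+e_i)\Big\}=\frac12\sum_ie_i(\xi_i^2-1)-\frac14\sum_ie_i^2+o_P(1).$$

Suppose that such tests existed along a sequence of models with $\eta\to0$. Along a subsequence, the log likelihood ratio would converge in law to $N(-s^2/2,s^2)$ for some $s\le u'$. The Neyman–Pearson lemma in the limit would force $z_\alpha+z_\beta\le s<u$, which is impossible.

Thus, for some $\eta$ depending only on $\alpha,\beta,\epsilon$, we have $(\rho^*)^2\ge(1-\epsilon)v-\omega^2$ in every model. Renaming $\epsilon$ completes the proof. ∎

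### A.4. Proofs for Section 4

#### A.4.1. Proof of Lemma 7

Let $\mathcal Y_j$ be the set of moments $(\mathbb Ez,\mathbb Ezz^\top)$ of pairs that have cost at most $a_j$ and satisfy list $j$ in expectation. These are nonempty, disjoint, convex subsets of a finite-dimensional space. A separating hyperplane gives a nonconstant polynomial $q$ of degree at most two, with $\mathbb Eq(z)\le0$ on $\mathcal Y_0$ and $\mathbb Eq(z)\ge0$ on $\mathcal Y_1$.

Suppose that $f\in\mathcal C_0$ and $p=\mathbb P_f(q>0)>e^{-a_0}$. Let $z$ have the law of $y$ conditioned on $q(y)>0$. The pair $(f,z)$ has cost $\log(1/p)<a_0$, yet $\mathbb Eq(z)>0$. This is a contradiction.

The argument on $\mathcal C_1$ is the same, since $\{q=0\}$ has Lebesgue measure zero. ∎

#### A.4.2. Proof of Theorem 8

Write $\rho_{\rm KL}=\rho_{\rm KL}(a_0,a_1;\delta)$. It suffices to construct the test for $\rho>\max(\rho_{\rm KL},\rho^*/2)$. Indeed, this gives $\rho^*\le\max(\rho_{\rm KL},\rho^*/2)$, and hence $\rho^*\le\rho_{\rm KL}$.

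By Lemma 1, one quadratic test has errors $(\alpha/2,\beta/2)$ at $42\rho$. It remains to treat the *root cell*

$$\|f_0\|^2\le1,\quad\|Tf_0\|^2\le0;\qquad\qquad\|f_1\|^2\le1,\quad\rho^2\le\|Tf_1\|^2\le(42\rho)^2.$$

In this proof, inner products, projections and eigenvectors on $\mathcal H$ refer to the equivalent norm

$$|f|^2=\tfrac14\big\{\|f\|^2+\|Tf\|^2/(42\rho)^2\big\}.$$

We use the product norm on $\mathcal H^2$, and put $\theta=\sqrt\delta/400$.

Consider a cell that is obtained by adding inequalities to the root and that has a solution. The means $m=(\mathbb Ef_0,\mathbb Ef_1)$ of its solutions form a convex subset of the unit ball of $\mathcal H^2$. Define the *center* $c=(c_0,c_1)$ as the point of least norm in the closure of this set. Every solution then satisfies

$$|m|^2\ge|c|^2+|m-c|^2. \tag{16}$$

*Step 1: a subspace of bounded dimension.* We claim that there is a subspace $U$, with $\dim U\le8\theta^{-4}$, such that every solution satisfies

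$$\sum_{j=0}^1\mathbb E|\Pi_U(f_j-c_j)|^2>\theta^2. \tag{17}$$

Suppose not. Put $U_0=\{0\}$ and $N=\lceil\theta^{-2}\rceil$. For $i=1,\dots,N$, choose a solution that violates (17) for $U_{i-1}$, and denote its expectation by $\mathbb E_i$. Form $U_i$ by adding to $U_{i-1}$ the eigenvectors of the two operators $\mathbb E_i(f_j-c_j)^{\otimes2}$ with eigenvalues above $\theta^2$. The two traces sum to at most $4$, so each step adds at most $4\theta^{-2}$ dimensions, and the construction can be completed.

For $|v|=1$, split $v$ into its components in $U_{i-1}$, $U_i\ominus U_{i-1}$ and $U_i^\perp$. This gives

$$\mathbb E_i\langle f_j-c_j,v\rangle^2\le6\theta^2+12\,|(\Pi_{U_i}-\Pi_{U_{i-1}})v|^2.$$

The uniform mixture of the $N$ solutions is again a solution. Under it,

$$\operatorname{Var}\langle f_j,v\rangle\le6\theta^2+12/N\le18\theta^2.$$

Since $\|f\|\le2|f|$ and $\|Tf\|\le84\rho|f|$, the mixture satisfies the last line of (6). Its Gaussian replacement therefore satisfies all of (6). This contradicts $\rho>\rho_{\rm KL}$ and proves the claim.

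*Step 2: subdivision.* Take a $\theta/4$-net of the unit ball of $U$ with at most $(1+8/\theta)^{\dim U}$ points. For each ordered pair $(e_0,e_1)$ of net points, form a child cell by adding the inequalities

$$|\Pi_Uf_j-e_j|^2\le\theta^2/16,\qquad j=0,1.$$

The products $\mathcal C_0\times\mathcal C_1$ of the children cover that of the parent.

A solution of a child is a solution of the parent, and the variances of $\Pi_Uf_0$ and $\Pi_Uf_1$ under it total at most $\theta^2/8$. By (17), its mean satisfies $|m-c|^2\ge\theta^2/2$. By (16), the squared norm of the center thus increases by at least $\theta^2/2$ from parent to child.

Centers have norm at most one. Repeated subdivision therefore ends after at most $2\theta^{-2}+1$ generations, in cells with no solution. The number $K$ of these terminal cells satisfies

$$\log K\le C\delta^{-3}\log(1/\delta)$$

for an absolute constant $C$. If $\delta_0$ is small enough, then $2K\le\exp(\delta^{-4})\le e^{\delta\ell}$.

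*Step 3: the test.* Discard terminal cells with an empty side. For each remaining cell $\lambda$, Lemma 7 provides a polynomial $q_\lambda$. Reject if some point $f_1$ in the alternative side of the root satisfies

$$q_\lambda(y)>0\quad\text{for every }\lambda\text{ with }f_1\in\mathcal C_{\lambda,1}.$$

If the true function lies in that side, it serves as $f_1$ except with probability at most $Ke^{-a_1}\le\beta/2$.

Now let the true function be $f_0\in\Theta_0$, and suppose that the test rejects because of $f_1$. Some terminal cell $\lambda$ contains $(f_0,f_1)$, and $q_\lambda(y)>0$ for that cell. A union bound over the cells with $f_0\in\mathcal C_{\lambda,0}$ bounds the type I error by $Ke^{-a_0}\le\alpha/2$.

Finally, reject when either this test or the test of Lemma 1 rejects. The result has errors $(\alpha,\beta)$ at $\rho$ and uses at most $K+1\le\exp(\delta^{-4})$ polynomials. ∎

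#### A.4.3. Proof of Theorem 9

Let $u_k=(1+k\epsilon/3)u$ for $k=1,2,3$, and put $\chi=(u_1-u)/2$. Choose $M$, depending only on $\alpha,\beta,\epsilon$, such that

$$\Phi(-z_p-\chi)+M^{-2}+12/M\le p\qquad\text{for }p\in\{\alpha,\beta\}. \tag{18}$$

Let $C$ be the constant of Lemma 5 for $u_2$, $M$ and $\eta=\sqrt2(u_3-u_2)$. Take any $\rho$ with $\rho^2>\rho_{\rm SDP}^2(u_3)+C\omega^2$. We may assume that $\Theta_1(\rho)$ is nonempty.

Let $\mathcal S$ be the convex set of all $(S_0,S_1)=(A\Sigma_0A^*,A\Sigma_1A^*)$ with $\Sigma_0,\Sigma_1$ admissible and $\operatorname{tr}(T\Sigma_1T^*)\ge\rho^2$. For symmetric $Q$, define

$$\Psi(Q,S)=\langle Q,S_1-S_0\rangle-\sqrt2u_1\|Q\|_F-M\|Q\|-2M\sum_{j=0}^1\sqrt{\operatorname{tr}(QS_jQ)}.$$

This function is concave and positively homogeneous in $Q$, and convex in $S$.

By Lemma 5 and the choice of $\rho$, no $S\in\mathcal S$ admits a representation (10) with $u_2$ in place of $u$. For fixed $S$, the possible right sides of (10) form a compact convex set with support function

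$$\sqrt2u_2\|Q\|_F+M\|Q\|+2M\sum_j\|QB_j\|_F.$$

Separating $S_1-S_0$ from this set gives

$$\max_{\|Q\|_F\le1}\Psi(Q,S)\ge\sqrt2(u_2-u_1)\qquad\text{for every }S\in\mathcal S.$$

By (T4) and homogeneity, there is a single $Q$ with $\|Q\|_F=1$ and $\Psi(Q,S)>0$ on all of $\mathcal S$.

Apply this with $\Sigma_j=f_j\otimes f_j$, where $f_0\in\Theta_0$ and $f_1\in\Theta_1(\rho)$. Writing $\mu=Af$, we obtain a number $c$ such that

$$\begin{aligned}\mu^\top Q\mu+2M\|Q\mu\|+\tfrac M2\|Q\|&\le c&&\text{on }\Theta_0,\\ \mu^\top Q\mu-2M\|Q\mu\|-\tfrac M2\|Q\|&\ge c+\sqrt2u_1&&\text{on }\Theta_1(\rho).\end{aligned}$$

Reject when $y^\top Qy-\operatorname{tr}Q>c+\sqrt2(z_\alpha+\chi)$. The statistic equals

$$\mu^\top Q\mu+2\mu^\top Q\xi+X,\qquad X=\xi^\top Q\xi-\operatorname{tr}Q.$$

The linear term exceeds $2M\|Q\mu\|$ in absolute value with probability at most $M^{-2}$. Since $\mathbb E|\xi_1^2-1|^3<11$, (T5) couples $X$ with $N\sim N(0,2)$ so that $\mathbb E|X-N|\le6\|Q\|$. Hence $|X-N|>M\|Q\|/2$ with probability at most $12/M$.

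By (18), the test has errors $(\alpha,\beta)$ at $\rho$. The theorem follows because $\rho_{\rm SDP}^2(u_3)\le(1+\epsilon)\rho_{\rm SDP}^2(u)$. ∎

### A.5. Proof of Corollary 11

*Step 1: replacing the design.* Integration by parts, (11) and the interpolation inequality $\|h'\|_{L_2}\le C\|h\|_{L_2}^{1-1/m}\|h\|_m^{1/m}$ give, uniformly in $h$,

$$\Big|\sum_ih(x_{gi})^2-n\int h^2p_g\Big|\le o(1)\big(n\|h\|_{L_2}^2+\|h\|_m^2\big).$$

In particular $\omega^2=O(1/n)$. By Corollary 10, it suffices to evaluate (8).

Fix $\epsilon>0$. Approximate $p_g$ by step functions $\bar p_g$ on $L$ equal intervals. Put $G=A^*A$, and define $G'$ by

$$\langle f,G'f\rangle=n\sigma^{-2}\sum_g\int(f^{(g)})^2\bar p_g.$$

For large $L$ and $n$, we have $G\preceq(1+\epsilon)G'+\epsilon I$ and $G'\preceq(1+\epsilon)G+\epsilon I$.

With $\Delta=\Sigma_1-\Sigma_0$, the squared Frobenius norm in (8) equals $\operatorname{tr}(G\Delta G\Delta)$, which is monotone in $G\succeq0$. Adding $\epsilon I$ to $G$ increases it by $2\epsilon\|G^{1/2}\Delta\|_F^2+\epsilon^2\|\Delta\|_F^2$. This is $O(\epsilon)$ whenever $\|G^{1/2}\Sigma_jG^{1/2}\|=O(1)$.

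By Lemma 5, restricting (8) to such operators costs only $O(1/n)$ in value and $\epsilon$ in the constraint. The operators constructed in Step 3 also have this property. We may therefore replace $G$ by $G'$, at the price of changing $u$ by $O(\epsilon)$.

*Step 2: upper bound.* On each interval, compute $v$ and $\gamma$ from $\bar p_0,\bar p_1$, and put

$$e=\frac{2(\bar p_0f^{(0)}+\bar p_1f^{(1)})}{(\bar p_0+\bar p_1)\sqrt{1-\gamma^2}}.$$

Then

$$\sum_g\bar p_g(f^{(g)})^2=\frac{e^2+d^2}v,\qquad \frac12\sum_g(f^{(g)})^2=\frac{d^2+(\gamma d+\sqrt{1-\gamma^2}\,e)^2}4.$$

Expand $e$ and $d$ in the orthonormal eigenfunctions of the Sobolev form on each interval, with free boundary conditions. Denote the coefficients by $e_k,d_k$ and the eigenvalues by $c_k$. By Weyl's law, the $i$th eigenvalue on each interval is asymptotic to $(\pi Li)^{2m}$.

Let $\mathbb E$ refer to a centered law with covariance $\Sigma_1$, and write $\mathbb Ed_k^2=D_k$ and $\mathbb Ee_kd_k=-\tau_kD_k$. The objective in (8) is at most $\sum D_k$. The $mL$ polynomial eigenfunctions contribute $O(1/n)$ to this sum, by the restriction in Step 1. For all other $k$, we have $d_k=0$ under the null.

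Apply the Cauchy–Schwarz inequality to the smoothness constraint. In the Frobenius constraint, keep only the $(d_k,d_k)$ entries and the $(e_k,d_k)$ entries with their transposes. We obtain

$$\sum_kc_kD_kJ_{\gamma_k}(\tau_k)\le4R^2,\qquad \sum_k\frac{D_k^2(1+2\tau_k^2)}{v_k^2}\le\frac{2u^2\sigma^4}{n^2}. \tag{19}$$

These constraints are convex in $(D_k,\tau_kD_k)$ and strictly feasible. Lagrange duality for the first constraint and the Cauchy–Schwarz inequality for the second show that the supremum of $\sum D_k$ under (19) is

$$\inf_{\lambda>0}\Big\{4R^2\lambda+\frac{\sqrt2u\sigma^2}n\Big(\sum_kv_k^2\,\psi_{\gamma_k}(\lambda c_k)^2\Big)^{1/2}\Big\}. \tag{20}$$

*Step 3: lower bound.* Use instead the eigenfunctions with clamped boundary conditions, extended by zero. Their eigenvalues have the same asymptotics.

Take a finitely supported solution of (19). We may assume that $\tau_k\sqrt{1-\gamma_k^2}$ lies between $0$ and $\gamma_k$, since clipping it to that interval decreases both left sides. Define $\Sigma_1$ by independent $d_k$ with variances $D_k$, and $e_k=-\tau_kd_k$. Define $\Sigma_0$ by $d_k=0$ and independent $e_k$ with variances $\tau_k^2D_k$.

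The $(e_k,e_k)$ entries cancel, so the Frobenius constraint is exactly the second inequality in (19). The null smoothness constraint holds because $(1-\gamma_k^2)\tau_k^2\le1\le J_{\gamma_k}(\tau_k)$. Centering $d$ lowers the objective by at most $\max D_k=O(1/n)$. Thus (20), computed with the clamped eigenvalues, is a lower bound up to $O(1/n)$.

*Step 4: evaluation.* For either boundary condition, the sum in (20) is asymptotic to $\pi^{-1}\lambda^{-1/(2m)}\bar{\mathcal I}$ as $\lambda\to0$. Here $\bar{\mathcal I}$ is $\mathcal I$ computed from the step functions. For $a,b>0$,

$$\min_{\lambda>0}\big\{a\lambda+b\lambda^{-1/(4m)}\big\}=(4m+1)\,a^{\frac1{4m+1}}\Big(\frac b{4m}\Big)^{\frac{4m}{4m+1}}.$$

Take $a=4R^2$ and $b=(u\sigma^2/n)\sqrt{2\bar{\mathcal I}/\pi}$. Letting $n\to\infty$ and then $\epsilon\to0$, with $L\to\infty$, proves the corollary. ∎
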